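# Test Only What You Cannot Deduce: Complete Logical Inference for Causal Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-based causal discovery can skip a conditional independence test (CIT) whose outcome follows from earlier ones, but the known inference rules find only some of these consequences. We show that deduction can be made complete at polynomial cost, provided that it advances one conditioning set at a time. First, we decide in polynomial time whether the outcomes of order at most $k$ entail the outcome of a query of order $k+1$. For queries of unrestricted order, the problem is coNP-complete for every fixed $k\ge3$. Second, we give a level-wise learning algorithm, DF-FULL, that never performs a test whose outcome is entailed by its history, and that spends polynomial time per conditioning set. Whatever errors the tester makes, DF-FULL returns a Markov equivalence class that agrees with every test performed. With correct tests, it recovers the true class using the smallest maximum order that any algorithm could use on that graph.

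## 1 INTRODUCTION

The PC algorithm [Spirtes et al., 2000] learns a causal graph from CITs of increasing *order*, that is, increasing size of the conditioning set. High-order tests have little power. Their outcomes can also contradict earlier ones, so that no directed acyclic graph (DAG) explains the run [Faltenbacher et al., 2025].

Logical inference addresses both problems. Bromberg and Margaritis [2009] and Kim et al. [2024] use graphoid rules to correct doubtful outcomes. Kim and Lee [2026] apply deduction before testing: their algorithm DF-PC runs a CIT only when rules on three lower-order queries fail to settle it. These rules are sound but incomplete. This leaves two questions. *What exactly can be deduced from lower-order tests? Can an efficient algorithm avoid every deducible test?*

The closest earlier result is due to Wienöbst and Liśkiewicz [2020], who extend the order-zero work of Textor et al. [2015]. They show that the edge-maximal DAGs with given outcomes up to order $k$ form one Markov equivalence class. This identifies the entailed *independences*, and they later use low-order information to reduce the tests of PC [Wienöbst and Liśkiewicz, 2021]. It does not identify the entailed *dependences*, which are what is needed to avoid testing a true edge repeatedly. Kocaoglu [2023] and Lee et al. [2025] study graphical summaries of restricted collections of tests. SAT-based methods [Hyttinen et al., 2013] can reason about arbitrary outcomes, but have no polynomial guarantee.

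Other work bounds the order of the tests by the maximum in-degree [Chickering, 2020], or reduces their number by allowing large conditioning sets [Franquesa Monés et al., 2026]. For undirected graphs, Korhonen et al. [2024] attain the optimal order on every instance. To our knowledge, neither question above has been answered for DAGs. We answer both.

**Motivating example** Consider $x\leftarrow a\to z\leftarrow b$. The variables $a,x,z$ are pairwise dependent, so no rule of DF-PC applies to them. It tests $CI(x;z\mid a)$, $CI(a;z\mid x)$ and $CI(a;x\mid z)$. Yet the marginal outcomes already force dependence in the third query. Once the first returns independence, dependence in the second is forced too. If the second is tested anyway and a Type II error occurs, DF-PC disconnects $a$ from $z$ although it has found them dependent.

**Contributions** First, we describe all the ways in which known outcomes can extend to one more conditioning set (Thm. 2). This yields a complete polynomial-time deduction procedure (Thm. 3), although unrestricted deduction is coNP-complete (Thm. 1). Second, we construct DF-FULL, none of whose tests is entailed by earlier tests, including those of the same order (Thm. 4). Finally, we show that its maximum order is optimal on every graph and that its number of tests is Pareto-optimal (Cor. 1).

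## 2 PRELIMINARIES

**Notations** The variable set $V$ has $m\ge2$ elements. We write $\mathrm{pa}(v)$ for the parents of $v$, and $\mathrm{An}(W)$ for the ancestors of $W$, including $W$ itself. The moral graph of the subgraph induced by $\mathrm{An}(W)$ is $M(W)$. We write $H\subseteq D$ if every edge of $H$ is an edge of $D$. Given a topological order, $\mathrm{pre}(v)$ is the set of vertices before $v$.

A query $CI(x;y\mid S)$ has outcome IND or DEP. For $v\notin S$ and $R\subseteq V$, put

$$C_S(v)=\{v\}\cup\{w\notin S\cup\{v\}: v\not\perp\!\!\!\perp w\mid S\},\qquad C_S(R)=\bigcup_{v\in R\setminus S}C_S(v).$$

**Assumptions** We assume the causal Markov condition, faithfulness and causal sufficiency, so correct outcomes are given by d-separation. Every DAG has a faithful distribution [Meek, 1995]. The following is therefore the exact notion of logical consequence under these assumptions. Faller and Janzing [2025] call it graphical-model redundancy.

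**Definition 1** (Entailment)**.** A DAG *agrees* with an outcome if d-separation gives the same answer. A list of outcomes *entails* an outcome if every DAG on $V$ that agrees with the list also agrees with that outcome.

**Definition 2** (Tables)**.** A *family* $\mathcal F$ is a possibly empty collection of subsets of $V$ that is closed under taking subsets. The *$\mathcal F$-table* of a DAG lists the outcomes of all queries $CI(x;y\mid S)$ with $S\in\mathcal F$. A set $Z\notin\mathcal F$ is a *next set* if all its proper subsets belong to $\mathcal F$.

Order the subsets of $V$ by size, and lexicographically within each size. An initial segment of this order is a *standard* family. An example is $\mathcal F_k$, the family of all sets of size at most $k$. Every set of size $k+1$ is a next set for $\mathcal F_k$. Running times are stated for standard families, and "polynomial" means polynomial in $m$ with an exponent independent of the family.

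Let $\kappa(G)$ be the least $k$ such that every DAG with the $\mathcal F_k$-table of $G$ is Markov equivalent to $G$. The known facts that we use are collected in Appendix A, and all proofs are in Appendix B.

## 3 REVISITING LOW-ORDER EQUIVALENCE

### 3.1 CHARACTERIZING THE DAGS BEHIND A TABLE

Fix a family $\mathcal F$ and the $\mathcal F$-table of some DAG. We call the DAGs with this table *members*. For $S\in\mathcal F$, the sets $C_S(\cdot)$ are the same in all members.

Given a topological order of a member, call $R\subseteq\mathrm{pre}(v)$ *admissible* for $v$ if

$$C_S(R)\cap\mathrm{pre}(v)=C_S(v)\cap\mathrm{pre}(v)\quad\text{for all }S\in\mathcal F\text{ with }S\subseteq\mathrm{pre}(v).$$

This depends only on the table, $v$ and the set $\mathrm{pre}(v)$. A set between two admissible sets is admissible.

**Proposition 1** (Parent sets can be chosen separately)**.** *Fix a topological order of a member. A DAG compatible with this order is a member if and only if each of its parent sets is admissible.*

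A member is *closed* if no other member contains it. Every member is contained in a closed one. The next statement is due to Wienöbst and Liśkiewicz [2020] for $\mathcal F_k$. We include a proof because we need other families.

**Proposition 2.** *The closed members form one Markov equivalence class.*

An edge $u\to v$ is *soft* if $\mathrm{pa}(u)\notin\mathcal F$ and $\mathrm{pa}(u)\subseteq\mathrm{pa}(v)$. Deleting a soft edge preserves the table (Lemma 3).

### 3.2 THE COMPLEXITY OF UNRESTRICTED DEDUCTION

By Prop. 2, an independence is entailed exactly when it holds in a closed member. A dependence must also hold in all the sparser members, and this is much harder to check.

**Theorem 1** (Unrestricted deduction is hard)**.** *Fix $k\ge3$. Given a DAG and a query $CI(x;y\mid Z)$ of arbitrary order, it is coNP-complete to decide whether the $\mathcal F_k$-table of the DAG entails $x\not\perp\!\!\!\perp y\mid Z$.*

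## 4 THE DF-FULL ALGORITHM

### 4.1 FROM ONE CONDITIONING SET TO THE NEXT

Let $Z$ be a next set and put $\mathcal F^+=\mathcal F\cup\{Z\}$. A vertex is *free* if its parent set is exactly $Z$ in some member. Let $Q$ be the set of free vertices.

**Proposition 3** (Frames)**.** *There are a closed member $D$ and a topological order of $D$ such that:*

1. *$U=\mathrm{An}_D(Z)$ is an initial segment;*
2. *if $Q\ne\emptyset$, then $Q$ is an interval, and there is a set $P\supseteq Z$, disjoint from $Q$, with $\mathrm{pa}_D(q)=P\cup(Q\cap\mathrm{pre}(q))$ for every $q\in Q$.*

*These objects can be computed from any member in polynomial time.*

We call $D$ with its order a *frame*, and attach two more objects to it.

- Let $z^*$ be the last vertex of $Z$. Let $K$ be the component of $M_D(Z)-Z$ that contains $\mathrm{pa}_D(z^*)\setminus Z$. Put $K=\emptyset$ if $Z=\emptyset$ or $\mathrm{pa}_D(z^*)\subseteq Z$.
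- If $Q\neq\emptyset$ and $P\ne Z$, fix $c\in P\setminus Z$ and put $Q^+=Q\cup\{c\}$. Otherwise put $Q^+=Q$ and ignore all mentions of $c$.

**Definition 3** (Normal DAG)**.** A DAG is *normal* for the frame if:

1. every $v\in U$ has parent set $\mathrm{pa}_D(v)$;
2. every $v\notin U\cup Q$ has an admissible subset of $\mathrm{pa}_D(v)$ as its parent set;
3. every $q\in Q$ has parent set $Z\cup\mathrm{pa}_\Gamma(q)$, where $\Gamma$ is an arbitrary DAG on $Q^+$ in which $c$ is a source.

**Theorem 2** (All extensions of a table)**.** *Every normal DAG is a member, and every member has the same $\mathcal F^+$-table as some normal DAG.*

Thus one vertex order suffices outside $Q$, while inside $Q$ the problem reduces to learning marginal independences. For a single query, only two candidate graphs need to be examined.

**Algorithm 1** DEDUCE-FULL

**Input:** a member, a next set $Z$, distinct $x,y\notin Z$

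1. Compute a frame. If $x\perp\!\!\!\perp y\mid Z$ in $D$, **return** IND.
2. Obtain $D^\circ$ from $D$ by deleting all soft edges of $D$ whose tail is outside $U$.
3. For $v\in\{x,y\}$, obtain $D_v$ from $D^\circ$ by deleting all edges from $K$ to $\mathrm{An}_{D^\circ}(v)\setminus U$.
4. If $D_x$ or $D_y$ is a member in which $x\perp\!\!\!\perp y\mid Z$, **return** UNKNOWN. Otherwise **return** DEP.

### 4.2 THE LEARNING ALGORITHM

Algorithm 1 does not use outcomes already obtained with the conditioning set $Z$ itself. DF-FULL orders these tests so that their consequences can also be tracked. Querying only where the remaining hypotheses disagree is the principle of selective sampling [Cohn et al., 1994]; the difficulty here is to do so efficiently.

**Algorithm 2** DF-FULL

1. Let $H$ be a complete DAG and $\mathcal F\leftarrow\emptyset$.
2. **for** $k=0,1,2,\dots$
   - **for** each $Z$ of size $k$, in lexicographic order: set $H\leftarrow\text{EXTEND}(H,\mathcal F,Z)$, and then $\mathcal F\leftarrow\mathcal F\cup\{Z\}$.
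   - Enlarge $H$ to a closed DAG with the same $\mathcal F$-table.
   - If no edge of $H$ can be deleted without changing this table, **return** the CPDAG of $H$.

**Algorithm 3** EXTEND

1. Compute a frame. Let $H$ be $D$ with the parent set of every free vertex replaced by $Z$.
2. Go through $V\setminus U$ in order, treating the interval $Q$ as one step.
   - **At $Q$:** let $\Gamma\leftarrow\text{LABEL}(Q^+)$, performing all its tests given $Z$. Set $\mathrm{pa}_H(q)\leftarrow Z\cup\mathrm{pa}_\Gamma(q)$ for $q\in Q$.
   - **At $v\notin Q$:** set $R\leftarrow\mathrm{pa}_D(v)$ and $L\leftarrow\emptyset$. For each $w\in\mathrm{pre}(v)\setminus Z$:
     - Put $R'\leftarrow R\setminus C_Z(w)$, with $C_Z$ computed in $H$.
     - If $R'\ne R$, $R'$ is admissible for $v$, and $R'$ meets $C_Z(w')$ for every $w'\in L$, then **test** $CI(w;v\mid Z)$. On IND set $R\leftarrow R'$. On DEP add $w$ to $L$.

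     Finally set $\mathrm{pa}_H(v)\leftarrow R$.
3. **return** $H$.

A *labelling* of $W$ consists of a set $\Sigma\subseteq W$ and nonempty sets $\lambda(v)\subseteq\Sigma$ for $v\in W$, with $\lambda(\sigma)=\{\sigma\}$ for $\sigma\in\Sigma$. We identify it with the DAG that has an edge $\sigma\to v$ whenever $\sigma\in\lambda(v)\setminus\{v\}$. Two vertices are marginally dependent exactly when their labels meet. Labelling each vertex by its source ancestors gives the marginal table of any DAG [cf. Textor et al., 2015].

**Algorithm 4** LABEL$(W)$

1. If $W=\emptyset$, return the empty labelling. Let $s=c$ if $c\in W$, and otherwise let $s$ be the first vertex of $W$.
2. **Test** $s$ against every other vertex. Let $W_1$ be the vertices independent of $s$, and let $N=W\setminus(W_1\cup\{s\})$.
3. Call LABEL$(W_1)$, with source set $\Sigma_1$. **Test** every $v\in N$ against every $\sigma\in\Sigma_1$. Let $W_2$ be the vertices of $N$ independent of all of $\Sigma_1$.
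4. If $s=c$ or $W_2=\emptyset$, put $\Sigma_2=\{s\}$ and label $W_2$ by $\{s\}$. Otherwise call LABEL$(W_2)$, with source set $\Sigma_2$. Put $\lambda(s)=\Sigma_2$.
5. **Test** each $v\in N\setminus W_2$ against the elements of $\Sigma_2$ in turn. If all but the last are independent of $v$, declare the last dependent without a test. Label $v$ by the elements of $\Sigma_1\cup\Sigma_2$ found or declared dependent on it.
6. **return** the labelling, with source set $\Sigma_1\cup\Sigma_2$.

**Algorithm Walkthrough.** Outside $Q$, the vertex $v$ depends on $w$ given $Z$ exactly when one of its parents lies in $C_Z(w)$. EXTEND therefore eliminates candidate parents, as in the learning of disjunctions [Valiant, 1984]. Its three conditions say that both outcomes are still possible. Inside $Q$ no vertex order is known, and LABEL finds the sources recursively.

### 4.3 ILLUSTRATIVE EXAMPLE

Return to $x\leftarrow a\to z\leftarrow b$. After level 0, a closed member is this graph with the extra edge $x\to z$. For $Z=\{a\}$ we have $Q=\{x\}$ and the frame order $a,b,x,z$. At $z$, the candidate parent set $\{a,x\}$ is not admissible, so $CI(b;z\mid a)$ is skipped. The set $\{a,b\}$ is admissible, so $CI(x;z\mid a)$ is tested. Its outcome determines the equivalence class. DF-FULL performs one conditional test, where DF-PC performs three.

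The gap can be exponential. Kim and Lee [2026] identify a hub with edges to $m-1$ leaves as their failure case. Given any set of leaves, all remaining pairs are dependent, so none of their rules applies. DF-PC thus performs at least $(m-1)2^{m-2}$ tests, of orders up to $m-2$. By the results below, DF-FULL performs $O(m^3)$ tests of order at most one.

### 4.4 THEORETICAL GUARANTEES

**Theorem 3** (Complete deduction)**.** *Let $Z$ be a next set. DEDUCE-FULL returns IND if and only if the table entails $x\perp\!\!\!\perp y\mid Z$. It returns DEP if and only if the table entails $x\not\perp\!\!\!\perp y\mid Z$. It runs in polynomial time.*

If only the $\mathcal F_k$-table is given, a member can be found by the algorithm of Wienöbst and Liśkiewicz [2020].

**Theorem 4** (No deducible test)**.** *For every tester, correct or not, DF-FULL halts and returns the CPDAG of a DAG $\widehat G$. Moreover:*

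1. *Before each test, both outcomes are possible: for each of them, some DAG agrees with it and with all earlier outcomes.*
2. *The DAGs that agree with all performed tests are exactly those Markov equivalent to $\widehat G$.*
3. *For every $k$, if the performed tests of order at most $k$ agree with a DAG $G$, then $\widehat G$ and $G$ have the same $\mathcal F_k$-table.*
4. *The last level is $\kappa=\kappa(\widehat G)$. The algorithm performs $O(m^{\kappa+2})$ tests and spends polynomial time per conditioning set, hence $m^{\kappa+O(1)}$ time in total.*

Part 2 means that conflicts never arise. By part 3, errors at high orders cannot overturn any conclusion entailed by correct lower-order tests.

Call a deterministic algorithm *correct* if it recovers the equivalence class of every DAG on $V$ from oracle answers to queries $CI(x;y\mid S)$.

**Corollary 1** (Optimality)**.** *DF-FULL is correct, and under the oracle:*

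1. *On $G$ it uses no order above $\kappa(G)$, while every correct algorithm uses some order of at least $\kappa(G)$. Moreover, $\kappa(G)$ is at most the maximum in-degree of $G$.*
2. *No correct algorithm, whatever orders it uses, performs at most as many tests as DF-FULL on every DAG and fewer on some DAG.*

**Remark 1.** Part 2 does not say that DF-FULL uses the fewest tests on each graph. The worst case remains exponential, as it must [Franquesa Monés et al., 2026]. A run without redundant tests also cannot detect its own errors. For that purpose, held-out tests can be added afterwards [Faller and Janzing, 2025].

## 5 CONCLUSION

Deduction from low-order outcomes is intractable in general, but it is tractable for the next conditioning set. This suffices to learn a causal graph without performing any deducible test, at the optimal order and without conflicts. Our results are theoretical, and we have not evaluated DF-FULL on data. Deduction a fixed number of levels ahead, and the extension to latent variables, remain open.

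## A FACTS ON D-SEPARATION AND MARKOV EQUIVALENCE

**(A1)** $x\perp\!\!\!\perp y\mid S$ holds if and only if $S$ separates $x$ from $y$ in $M(\{x,y\}\cup S)$ [Lauritzen, 1996]. We use three consequences.

- Outcomes inside an ancestral set depend only on the subgraph it induces.
- A d-separator $S$ of $x,y$ can be replaced by $S\cap\mathrm{An}(x,y)$ [Tian et al., 1998].
- Deleting edges preserves independences. In particular, a DAG between two members is a member.

**(A2)** The set $\mathrm{pa}(v)$ d-separates $v$ from each non-descendant that is not a parent [Pearl, 1988].

**(A3)** Suppose $x\perp\!\!\!\perp y\mid S$ and $v\notin S\cup\{x,y\}$. Then $x\not\perp\!\!\!\perp y\mid S\cup\{v\}$ if and only if $x,y\in C_S(v)$. This is weak transitivity together with composition and weak union [Pearl, 1988]; see Props. 1 and 5 of Kim and Lee [2026].

**(A4)** Two DAGs are Markov equivalent if and only if they have the same skeleton and v-structures [Verma and Pearl, 1990]. An edge $u\to v$ is *covered* if $\mathrm{pa}(v)=\mathrm{pa}(u)\cup\{u\}$. Reversing a covered edge gives an equivalent DAG. Any two equivalent DAGs are joined by a sequence of covered reversals that reverses each differently oriented edge once and no other edge [Chickering, 1995].

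**(A5)** Let $E$ be a CPDAG, and let $N$ be a set of undirected neighbours of $v$. Some DAG represented by $E$ has $\mathrm{pa}(v)=\mathrm{pa}_E(v)\cup N$ if and only if $N$ is a clique. Such a DAG, and the CPDAG of a given DAG, can be found in polynomial time [Andersson et al., 1997; Chickering, 2002].

## B OMITTED PROOFS

### B.1 CONNECTION SETS

The *$S$-roots* of a DAG are of two kinds. The *upper* roots are the components of $M(S)-S$. The *lower* roots are the singletons $\{v\}$ with $v\notin\mathrm{An}(S)$ and $\mathrm{pa}(v)\subseteq S$. A root *reaches* $v$ if a directed path avoiding $S$, possibly of length zero, leads from the root to $v$.

Every vertex outside $S$ is reached by some root. A vertex that lies in a root is reached by that root only.

**Lemma 1.** *For $x,y\notin S$, we have $x\in C_S(y)$ if and only if some $S$-root reaches both.*

*Proof.* A common root gives a path in $M(\{x,y\}\cup S)-S$.

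Suppose there is no common root. Let $A$ consist of the vertices of the roots that reach $x$, together with all vertices that have an $S$-avoiding directed path to $x$. Every vertex of $A$ is reached by a root that reaches $x$. So no vertex of $A$ has such a path to $y$, and in particular $y\notin A$.

For $v\in\mathrm{An}(\{x,y\}\cup S)$, consider the set $(\{v\}\cup\mathrm{pa}(v))\setminus S$. If $v\in\mathrm{An}(S)$, this set lies in one upper root. Otherwise, all its vertices have $S$-avoiding directed paths to $x$, or all have such paths to $y$. In each case the set is contained in $A$ or disjoint from $A$. Hence no edge of $M(\{x,y\}\cup S)-S$ leaves $A$. □

**Lemma 2.** *Let $v\notin S$.*

*(a) If $u\in\mathrm{An}(v)\cap C_S(v)$, then $C_S(u)\subseteq C_S(v)$.*

*(b) If $\mathrm{pa}(v)\not\subseteq S$, then $C_S(v)=C_S(\mathrm{pa}(v))$.*

*(c) If $v$ is a sink, then $C_S(v)\setminus\{v\}=C_S(\mathrm{pa}(v))\setminus\{v\}$. Moreover, $x\perp\!\!\!\perp y\mid S\cup\{v\}$ if and only if $x\perp\!\!\!\perp y\mid S$ and $\{x,y\}\not\subseteq C_S(v)$.*

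*Proof.* (a) For $w\in C_S(u)$, the connecting paths from $w$ to $u$ and from $u$ to $v$ both lie in $M(\{w,v\}\cup S)-S$.

(b) The roots that reach $v$ are exactly those that reach a parent of $v$ outside $S$.

(c) If $\mathrm{pa}(v)\subseteq S$, then $\{v\}$ is a root that reaches no other vertex. Otherwise (b) applies. For the second claim, conditioning on a sink blocks no path, and (A3) gives the rest. □

**Proof of Proposition 1.** Let $H'$ be compatible with the order, and suppose that it has the required table on $\mathrm{pre}(v)$. The set $\mathrm{pre}(v)\cup\{v\}$ is ancestral, and $v$ is a sink of the subgraph it induces. This holds both in $H'$ and in the given member.

Consider the queries of the table inside this set. By the first claim of Lemma 2(c), $H'$ gives the required outcomes to all queries $CI(w;v\mid S)$ if and only if $\mathrm{pa}_{H'}(v)$ is admissible. In that case the second claim gives the required outcomes to the queries that condition on $v$, because $\mathcal F$ is closed under subsets. Induction along the order proves both directions. □

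### B.2 CLOSED MEMBERS

For $a\ne b$, write $a\preceq b$ if $C_S(a)\subseteq C_S(b)$ for all $S\in\mathcal F$ that avoid $a$ and $b$. This is the edge condition used by Wienöbst and Liśkiewicz [2020]. Call $a,b$ *inseparable* if no set in $\mathcal F$ d-separates them. Both notions depend only on the table, and $a\preceq b$ implies inseparability.

**Lemma 3.** *Let $H$ be a member, and take parents and ancestors in $H$.*

*(a) If $b\notin\mathrm{An}(a)$, the following are equivalent:*

- *(i) $a\preceq b$;*
- *(ii) $C_S(a)\subseteq C_S(b)$ for all $S\in\mathcal F$ with $S\subseteq\mathrm{An}(a,b)\setminus\{a,b\}$;*
- *(iii) $H$ together with the edge $a\to b$ is a member;*
- *(iv) either $a\in\mathrm{An}(b)$ and $a,b$ are inseparable, or $a\notin\mathrm{An}(b)$, $\mathrm{pa}(a)\notin\mathcal F$ and $p\preceq b$ for all $p\in\mathrm{pa}(a)$.*

*(b) If $p\preceq a\preceq b$, $a\notin\mathrm{An}(p,b)$ and $b\notin\mathrm{An}(p)$, then $p\preceq b$.*

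*(c) Deleting a soft edge gives a member.*

*Proof.* Clearly (i) implies (ii). Given (ii), take a topological order with $\mathrm{pre}(b)=\mathrm{An}(a,b)\setminus\{b\}$. Then $\mathrm{pa}(b)\cup\{a\}$ is admissible, and Prop. 1 gives (iii). Lemma 2(a) shows that (iii) implies (i). In particular, $a\preceq b$ for every edge $a\to b$ of a member.

Part (b) follows from (ii) for the pair $p,b$, since the sets in (ii) avoid $a$.

We turn to (iv). If $a\in\mathrm{An}(b)$, its equivalence with (i) is Lemma 2(a). Let $a\notin\mathrm{An}(b)$. If $a\preceq b$, then $\mathrm{pa}(a)\notin\mathcal F$ by (A2), and (b) gives $p\preceq b$ for each parent $p$. Conversely, (iv) and Lemma 2(b) give $C_S(a)=C_S(\mathrm{pa}(a))\subseteq C_S(b)$.

For (c), delete the soft edge $u\to v$. In the resulting DAG,

$$C_S(u)=C_S(\mathrm{pa}(u))\subseteq C_S(\mathrm{pa}(v))\subseteq C_S(v)$$

for all $S\in\mathcal F$ that avoid $u,v$. By (a), applied to the table of that DAG, restoring the edge does not change the table. □

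**Proof of Proposition 2.** Let $D$ be closed and $a\preceq b$. If $b\notin\mathrm{An}_D(a)$, then $a\to b$ can be added by Lemma 3(a). Otherwise $b\to a$ can be added, by (iv). So $a,b$ are adjacent in $D$ exactly when $a\preceq b$ or $b\preceq a$. All closed members therefore have the same skeleton, and every member with this skeleton is closed.

Let $a\to v\leftarrow b$ be a v-structure of $D$, and suppose that some member contains $v\to a$. Then $b\preceq v\preceq a$ and $v\notin\mathrm{An}_D(a,b)$.

- If $a\notin\mathrm{An}_D(b)$, Lemma 3(b) gives $b\preceq a$.
- If $a\in\mathrm{An}_D(b)$, a separator $S\in\mathcal F$ of $a,b$ could be chosen to avoid $v$, by (A1). This contradicts $b\in C_S(b)\subseteq C_S(v)\subseteq C_S(a)$. So $a,b$ are inseparable and $a\preceq b$.

In both cases $a,b$ are adjacent in $D$, a contradiction. By symmetry, no member contains $v\to b$. Hence all closed members have the same v-structures, and (A4) applies. □

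**Lemma 4.** *Let $G\subseteq D$ be members, with $D$ closed.*

*(a) If $\mathrm{pa}_G(v)\neq\mathrm{pa}_D(v)$, then $\mathrm{pa}_G(v)\notin\mathcal F$.*

*(b) If $u\to v$ is an edge of $D$ and $u\notin\mathrm{An}_G(v)$, then this edge is soft in $D$.*

*Proof.* (a) By (A2), $\mathrm{pa}_G(v)$ separates $v$ in $G$ from a lost parent. But the two are adjacent in $D$, hence inseparable.

(b) Since $u\preceq v$, condition (iv) in $G$ gives $\mathrm{pa}_G(u)\notin\mathcal F$. Hence $\mathrm{pa}_D(u)\notin\mathcal F$. For $p\in\mathrm{pa}_D(u)$, Lemma 3(b) in $G$ gives $p\preceq v$. So $p$ is adjacent to $v$ in $D$, and it is a parent by acyclicity. □

**Lemma 5.** *Let $\mathcal F$ be standard. Given a member $H$, one can in polynomial time find a closed member containing $H$, decide whether a subgraph of $H$ is a member, and decide whether a subset of $\mathrm{pa}_H(v)$ is admissible.*

*Proof.* Two non-adjacent vertices $a,b$ are separable exactly when their first d-separator in the standard order belongs to $\mathcal F$. By (A1), this separator is the lexicographically first minimum vertex cut between them in $M(\{a,b\})$. To find it, scan the vertices in order and delete each vertex whose deletion lowers the current minimum cut size.

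Condition (iv) now decides $a\preceq b$ for all $b\notin\mathrm{An}(a)$, by recursion along a topological order. A closed member is obtained by adding such edges while possible. By Lemma 3(a), a subgraph $G\subseteq H$ is a member exactly when $a\preceq b$ holds in the table of $G$ for every edge $a\to b$ of $H$. Admissibility reduces to this check by Prop. 1. □

### B.3 PROOF OF THEOREM 1

A member in which $x\perp\!\!\!\perp y\mid Z$ is a certificate of non-entailment. It can be checked in polynomial time, so the problem is in coNP.

Consider Boolean constraints of the form $\xi\in\{\eta,\eta'\}$, with two distinguished variables fixed to $0$ and $1$. Their satisfiability is NP-hard, by reduction from NAE-3SAT [Schaefer, 1978]. Use one variable for each literal. The constraints $0\in\{\ell,\bar\ell\}$ and $1\in\{\ell,\bar\ell\}$ express negation, and $\bar\ell_1\in\{\ell_2,\ell_3\}$ expresses a not-all-equal clause.

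**Construction.** The DAG $D$ has one source vertex for each Boolean variable. Let $x$ and $y$ be the vertices for $0$ and $1$. For each constraint $\xi\in\{\eta,\eta'\}$, add new vertices with the edges

$$a\leftarrow r\to a',\qquad a\to b\leftarrow a',\qquad a\to s_i\to w_i\leftarrow s_i'\leftarrow a',\qquad w_i\to b\quad(1\le i\le k).$$

Also add three new sinks, with parent sets $\{\eta,a\}$, $\{\eta',a'\}$ and $\{\xi,b\}$. Let $Z$ contain all vertices except the variable vertices and the copies of $a,a',b$.

**The members.** Every non-adjacent pair has a separator of size at most three. Indeed, every vertex other than a copy of $b$ has at most two parents. So (A2) covers all pairs except the following:

- two copies of $b$, which are marginally independent;
- $b$ and $r$ in one gadget, which are separated by $\{a,a'\}$;
- $b$ and $s_i$ in one gadget, which are separated by $\{a,w_i,s_i'\}$, and symmetrically $b$ and $s_i'$.

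Hence $D$ is closed for $\mathcal F_k$. Its skeleton has no triangle, so parent sets of size at least two are the same in all equivalent DAGs. By Prop. 2 and Lemma 4(a), every member arises from an equivalent DAG by deleting at most one of the $k+2$ edges into each copy of $b$. In particular, every vertex is an ancestor of $Z$ in every member.

**From a member to an assignment.** Suppose $x\perp\!\!\!\perp y\mid Z$ in a member. For each constraint, $M(Z)-Z$ contains the edges $\eta a$, $\eta'a'$ and $\xi b$, and at least one of $ab$ and $a'b$. Assign $0$ to the component of $x$ and $1$ to all other components. This satisfies every constraint.

**From an assignment to a member.** Given a satisfying assignment, delete $a'\to b$ from each gadget with $\xi=\eta$, and delete $a\to b$ from each other gadget. The tail of a deleted edge remains an ancestor of $b$. It is joined to $b$ by $k+1$ internally disjoint paths without colliders: one through each $w_i$ and one through $r$. By Lemma 3(a), restoring the deleted edges preserves the table, so the new DAG is a member.

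Give $a,a',b$ the values of $\eta,\eta',\xi$. Every edge of $M(Z)-Z$ then joins vertices of equal value. Hence $x\perp\!\!\!\perp y\mid Z$.

Thus dependence is entailed exactly when the constraints are unsatisfiable. □

### B.4 FRAMES AND NORMAL DAGS

We use repeatedly that a set outside $\mathcal F$ either equals $Z$ or has an element outside $Z$.

**Proof of Proposition 3.** If $Q=\emptyset$, take any closed member and list $\mathrm{An}(Z)$ first. Assume $Q\neq\emptyset$. For a free vertex $q$, Lemma 2(b) gives

$$C_S(q)=C_S(Z)\qquad(S\in\mathcal F,\ q\notin S).\tag{1}$$

So $Z$ is admissible for $q$ in every topological order of a member in which $Z$ precedes $q$. Also, $z\preceq q$ for $z\in Z$, and $q\preceq q'$ for distinct free $q,q'$. In a closed member, $Q$ is therefore a clique, and each of its vertices is adjacent to all of $Z$.

Let $E$ be the CPDAG of the closed members, and fix $q\in Q$. Some closed member has $Z\subseteq\mathrm{pa}(q)$. By (A5), there is then a closed $D$ with

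$$\mathrm{pa}_D(q)=P:=\mathrm{pa}_E(q)\cup Z.$$

*The set $P$ contains no free vertex.* Suppose that $q'\in\mathrm{pa}_E(q)$ is free. In a closed member with $Z\subseteq\mathrm{pa}(q')$, the set $Z$ precedes both $q'$ and $q$. Replace both parent sets by $Z$, and add $q\to q'$ by Lemma 3(a). A closed member containing the result contradicts $q'\in\mathrm{pa}_E(q)$.

Hence every other free vertex is a child of $q$ in $D$, and so a child of every vertex of $Z$. Replacing all parent sets of free vertices by $Z$ gives a member $H_Q\subseteq D$, by Prop. 1. Let $q'\in Q\setminus\{q\}$.

*We have $P\subseteq\mathrm{pa}_D(q')$.* For $p\in P$, apply Lemma 3(b) in $H_Q$ to $p\preceq q\preceq q'$. This gives $p\preceq q'$, so $p\to q'$ is an edge of $D$.

*We have $\mathrm{pa}_D(q')\subseteq P\cup Q$.* Let $a\ne q$ be a parent of $q'$. If $a$ is not a descendant of $q$, apply Lemma 3(b) in $D$ to $a\preceq q'\preceq q$. This gives $a\in P$.

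Now let $a$ be a descendant of $q$. Fix a topological order of $D$, and let $S\in\mathcal F$ with $S\subseteq\mathrm{pre}(a)$. Then $C_S(a)\subseteq C_S(q')=C_S(Z)$. In particular, $a$ is connected to a vertex of $Z\setminus S$ in $M_D(\{a\}\cup S)-S$. The set $Z\setminus S$ is a clique of this graph, because $q\in\mathrm{An}_D(a)$. So $Z\setminus S\subseteq C_S(a)$, and Lemma 2(a) gives $C_S(Z)\subseteq C_S(a)$. Thus $Z$ is admissible for $a$, and $a$ is free.

The required order lists $\mathrm{An}_D(Z)$, then the other non-descendants of $q$, then $Q$, and then the remaining vertices.

To compute $Q$, try each $q\notin Z$. Use (A5) to build a closed member with $\mathrm{pa}(q)=\mathrm{pa}_E(q)\cup Z$, if there is one, and check whether $Z$ is admissible for $q$. By (1), both steps succeed exactly when $q$ is free. Lemma 5 gives the time bound. □

For a linear order $\pi$ of $Q$, let $D_\pi$ be $D$ with the edges inside $Q$ oriented by $\pi$. Swapping two consecutive free vertices reverses a covered edge, so $D_\pi$ is closed. Reordering $Q$ does not change $\mathrm{pre}(v)$ for $v\notin Q$. Call a member *based* if it is contained in some $D_\pi$ and has the parent sets of $D$ on $U$. All based members have $\mathrm{An}(Z)=U$ and the same upper $Z$-roots.

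**Lemma 6.** *Let $G$ be a based member, and consider its $Z$-roots.*

*(a) If $u\to v$ is an edge of $D$, $v\notin U$, and $u$ lies in an upper root $\rho\neq K$, then $\rho$ reaches $v$ in $G$.*

*(b) If $Q\neq\emptyset$, every vertex of $P\setminus Z$ is reached by $K$ and by no other root.*

*Proof.* (a) Suppose not. Then no vertex of $\mathrm{An}_G(v)\setminus U$ has a parent in $\rho$. So $\rho$ has the same neighbours in $M_G(Z\cup\{v\})$ as in $M(Z)$, and they lie in $Z$. The vertex $z^*$ is not one of them, because its only neighbours in $M(Z)$ are its parents. Hence $Z\setminus\{z^*\}\in\mathcal F$ d-separates $u$ from $v$ in $G$. This is impossible, since they are adjacent in $D$.

(b) Let $q$ be the first free vertex, and induct along the order on $a\in P\setminus Z$. In the based member $H_Q$, no upper root reaches $q$. If $a\in U$, part (a) applied to $H_Q$ and the edge $a\to q$ gives $a\in K$.

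If $a\notin U$, then $a\notin\mathrm{An}_{H_Q}(q)$. Lemma 4(b) gives $\mathrm{pa}_D(a)\subseteq P$ and $\mathrm{pa}_D(a)\notin\mathcal F$. By Lemma 4(a), $\mathrm{pa}_G(a)\notin\mathcal F$. Since $a$ is not free, it has a parent outside $Z$ in $G$. All such parents lie in $P\setminus Z$, so the induction hypothesis applies. □

**Proof of Theorem 2.** A normal DAG is contained in $D_\pi$ for any $\pi$ compatible with $\Gamma$. The parent set of a free vertex $q$ lies between the admissible sets $Z$ and $\mathrm{pa}_{D_\pi}(q)$. So the DAG is a member, by Prop. 1.

For the converse, we first prove the following claim.

*Claim. Let $G\subseteq D_1$ be members, with $D_1$ closed. Let $D_2$ arise from $D_1$ by reversing a covered edge $u\to v$ that neither lies inside $Q$ nor points from $Z$ to $Q$. Then some subgraph of $D_2$ has the $\mathcal F^+$-table of $G$.*

If $G$ lacks the edge, there is nothing to prove. Otherwise, choose a topological order of $D_1$ with $u$ immediately before $v$. We enlarge $G$ inside $D_1$, preserving its $\mathcal F^+$-table, until $u\to v$ is covered in $G$ or soft in $G$ for $\mathcal F^+$. We then reverse or delete the edge. By Prop. 1 for $\mathcal F^+$, we may enlarge $\mathrm{pa}_G(w)$ inside $\mathrm{pa}_{D_1}(w)$ whenever $Z\not\subseteq\mathrm{pre}(w)$ or $C_Z(\mathrm{pa}_G(w))$ is unchanged.

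*Case 1: $Z\not\subseteq\mathrm{pre}(v)$.* Give $u$ and $v$ all their parents in $D_1$. The edge is now covered.

*Case 2: $Z\subseteq\mathrm{pre}(v)$ and $u\in Z$.* Give $u$ all its parents in $D_1$. Suppose that $v$ lacks one of its parents in $D_1$. Then $\mathrm{pa}_G(v)\notin\mathcal F$ by Lemma 4(a). By hypothesis $v$ is not free, so it has a parent outside $Z$ in $G$. All vertices of $\mathrm{pa}_{D_1}(v)\setminus Z$ are parents of $u\in Z$. They lie in one upper root of $G$, and so have the same set $C_Z$. We may therefore give $v$ all its parents in $D_1$, and the edge is covered.

*Case 3: $Z\subseteq\mathrm{pre}(u)$.* Add $\mathrm{pa}_G(u)$ to the parents of $v$, which is allowed by Lemma 2(a). If $\mathrm{pa}_G(u)=\mathrm{pa}_{D_1}(u)$, the edge is covered. If $\mathrm{pa}_G(u)\notin\mathcal F^+$, it is soft for $\mathcal F^+$. By Lemma 4(a), the only other possibility is $\mathrm{pa}_G(u)=Z$. Then $u$ is free. For $S\in\mathcal F$ with $S\subseteq\mathrm{pre}(u)$, Lemma 2(b) in $D_1$ and (1) give

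$$C_S(v)=C_S(\mathrm{pa}_{D_1}(u)\cup\{u\})=C_S(u)=C_S(Z).$$

So $Z$ is admissible for $v$ in the order of $D_2$ obtained by swapping $u$ and $v$. Hence $v$ is also free, contrary to the hypothesis. This proves the claim.

Now let $G$ be any member. Take a closed member containing it, and let $\pi$ be the order of $Q$ in that closed member. By (A4), covered reversals lead from it to $D_\pi$, and none of the reversed edges lies inside $Q$ or points from $Z$ to $Q$. By the claim, we may assume $G\subseteq D_\pi$.

No $v\in U$ has $Z\subseteq\mathrm{pre}(v)$, so we may give these vertices all their parents in $D$. Now $G$ is based. For each $q\in Q$, add $Z$ to its parents. If it has parents in $P\setminus Z$, replace them by $c$. By Lemmas 1 and 6(b), this does not change $C_Z(\mathrm{pa}(q))$. The new parent set is admissible for $\mathcal F$, as noted at the start. By Prop. 1, the resulting normal DAG has the $\mathcal F^+$-table of $G$. □

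### B.5 PROOF OF THEOREM 3

By Prop. 2 and (A1), independence is entailed exactly when it holds in $D$. It remains to show that if some member $G$ satisfies $x\perp\!\!\!\perp y\mid Z$, then $D_x$ or $D_y$ is such a member. By Thm. 2, we may take $G$ normal. All roots below are $Z$-roots.

**Moving $G$ inside $D^\circ$.** Suppose that we change parent sets outside $U$, and that each new edge with tail outside $Z$ shortcuts an old directed path avoiding $Z$. Then $x\perp\!\!\!\perp y\mid Z$ is preserved. Indeed, if a root reaches both $x$ and $y$ afterwards, then either it was already an upper root reaching both, or it is a single vertex that had $Z$-avoiding directed paths to both. Each alternative contradicts Lemma 1.

We make two such changes.

1. Give each $q\in Q$ the parents $Z\cup\{c\}$ if $c\in\mathrm{An}_\Gamma(q)$, and $Z$ otherwise. The result is normal and contained in $D$.
2. While $G$ has an edge $u\to v$ that is soft in $D$, with $u\notin U$, add $\mathrm{pa}_G(u)$ to the parents of $v$ and delete $u\to v$.

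In the second change, the addition stays inside $D$ and so preserves membership. By Lemma 4(a), the edge is then soft in $G$, so its deletion preserves membership too. The process ends, because each step replaces a parent by earlier vertices.

We obtain a based member $G\subseteq D^\circ$ with $x\perp\!\!\!\perp y\mid Z$. Lemma 4(b) gives the following property.

(†) For every edge $u\to v$ of $D^\circ$ with $u\notin U$, there is a directed path from $u$ to $v$ in $G$. It avoids $Z$, because $u\notin U$.

**Membership.** The set $K$ does not reach both $x$ and $y$ in $G$. Say that it does not reach $x$. By (†), $G$ has no edge from $K$ to $\mathrm{An}_{D^\circ}(x)\setminus U$. So $G\subseteq D_x\subseteq D$, and $D_x$ is a based member.

**Independence.** Suppose that a root $\rho$ of $D_x$ reaches both $x$ and $y$ in $D_x$. A directed path that avoids $Z$ can leave an upper root only by leaving $U$. Since $x\notin K$, the definition of $D_x$ gives $\rho\ne K$.

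If $\rho$ is another upper root, Lemma 6(a) and (†) show that it reaches $x$ and $y$ in $G$. If $\rho=\{w\}$ is a lower root, (†) shows that any root reaching $w$ in $G$ also reaches $x$ and $y$. Both cases contradict Lemma 1. So $x\perp\!\!\!\perp y\mid Z$ in $D_x$.

The time bound follows from Prop. 3 and Lemma 5. □

### B.6 GUARANTEES FOR DF-FULL

**Lemma 7.** *Read the tests of LABEL$(W)$ as marginal queries. For every sequence of answers:*

*(a) the output agrees with all answers, and has $c$ as a source if $c\in W$;*

*(b) every DAG on $W$ with the properties in (a) has the same marginal table as the output.*

*Proof.* We induct on $|W|$.

(a) Labels in $W_1$ are subsets of $\Sigma_1$. Labels in $W_2$ are nonempty subsets of $\Sigma_2=\lambda(s)$. Labels in $N\setminus W_2$ meet $\Sigma_2$, by the rule for the last element in step 5. This gives agreement with the tests of $s$ and with the tests between $W_2$ and $\Sigma_1$. The remaining tests are covered by step 5 or by induction. If $s=c$, it is a source by step 4.

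(b) Let $\Gamma$ be such a DAG, and let $\mathrm{src}(v)$ be the set of source ancestors of $v$.

We first note that any labelling with the marginal table of a DAG equals its labelling by source ancestors, up to renaming. The vertices whose labels contain a given $\sigma\in\Sigma$ are pairwise dependent, so $\sigma$ has a single source ancestor $\varphi(\sigma)$. Distinct elements of $\Sigma$ are independent, so $\varphi$ is injective. Every source has a nonempty label, so $\varphi$ is onto. Finally, $\sigma\in\lambda(v)$ exactly when $\varphi(\sigma)$ is an ancestor of $v$.

The set $W_1=\{v:\mathrm{src}(v)\cap\mathrm{src}(s)=\emptyset\}$ is ancestral in $\Gamma$. By induction its labels are right, and $\Sigma_1$ corresponds to the sources outside $\mathrm{src}(s)$. Therefore

$$W_2\cup\{s\}=\{v:\mathrm{src}(v)\subseteq\mathrm{src}(s)\}.$$

If $s=c$ or $W_2=\emptyset$, then $s$ is a source, and step 4 is right. Otherwise, the marginal table on $W_2$ is that of a DAG on $W_2$. Indeed, if $s$ is not a source, then $\mathrm{src}$ restricts to a labelling of $W_2$. If $s$ is a source, all pairs in $W_2$ are dependent, and any vertex of $W_2$ can stand for $s$. By induction, $\Sigma_2$ corresponds to $\mathrm{src}(s)$, and step 4 is again right.

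Every $v\in N$ has a source in $\mathrm{src}(s)$. This justifies the skipped test in step 5, so the remaining labels are right. □

**Lemma 8.** *For every tester, the output of EXTEND is a member that agrees with all answers. Every member that agrees with the answers has the $\mathcal F^+$-table of the output. Before each test, each outcome is realized by a member that agrees with the earlier answers.*

*Proof.* Let $W$ be the initial segment processed so far. We maintain three properties:

- $H$ is normal and agrees with the answers;
- all tests so far lie inside $W$;
- every normal DAG that agrees with the answers has the same outcomes given $Z$ on $W$ as $H$.

They hold for $W=U$. Each such $W$ is ancestral in every normal DAG, so later parent sets do not affect earlier answers.

*The step at $v\notin Q$.* Let $G$ be normal and agree with the answers of the earlier steps. By Lemma 2(c) and the third property,

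$$w\not\perp\!\!\!\perp v\mid Z\text{ in }G\iff\mathrm{pa}_G(v)\cap C_Z(w)\neq\emptyset\qquad(w\in\mathrm{pre}(v)\setminus Z).\tag{2}$$

Throughout the loop, $R$ is admissible, meets $C_Z(w')$ for all $w'\in L$, and misses $C_Z(w')$ for all $w'$ found independent. When $w$ is tested, $R'$ has these properties too. So $H$ with $\mathrm{pa}(v)=R$ and $H$ with $\mathrm{pa}(v)=R'$ are both normal and agree with all earlier answers. By (2), the first gives DEP and the second gives IND.

Now suppose that $G$ also agrees with the answers of this step. By (2), $\mathrm{pa}_G(v)\subseteq R$ at all times, and $\mathrm{pa}_G(v)$ meets $C_Z(w')$ for all $w'\in L$. If the final $R$ misses $C_Z(w)$, so does $\mathrm{pa}_G(v)$.

Conversely, suppose that $\mathrm{pa}_G(v)$ misses $C_Z(w)$. When $w$ was considered, we had $\mathrm{pa}_G(v)\subseteq R'\subseteq\mathrm{pa}_D(v)$. So $R'$ was admissible and met all the required sets. Either $R'=R$, or the test was performed and returned IND. In both cases the final $R$ misses $C_Z(w)$. This proves the third property.

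*The step at $Q$.* In a normal DAG, the roots that reach $q\in Q$ correspond to its source ancestors in $\Gamma$. The source $c$ corresponds to the root $K$, by Lemma 6(b). By Lemma 1, dependence given $Z$ on $Q^+$ is therefore marginal dependence in $\Gamma$. Moreover, a vertex $w\notin Z$ before $Q$ depends on $q$ given $Z$ exactly when $c$ exists and $w,q\in C_Z(c)$.

Every choice of $\Gamma$ is compatible with the answers of the earlier steps. So Lemma 7 preserves the three properties. Part (a) of that lemma holds for every continuation of the answers, which shows that both outcomes of each test are possible.

At the end $W=V$, and Thm. 2 extends the third property from normal DAGs to all members. □

**Lemma 9.** *Let $\mathcal F=\mathcal F_k$, and let $D$ be closed. All members are Markov equivalent if and only if no edge of $D$ can be deleted without changing the table.*

*Proof.* Deleting an edge changes the equivalence class, which gives one direction.

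Conversely, suppose that some member is not closed. By (A1), some closed $D_1$ then has a deletable edge $e$. By Prop. 2 and (A4), it suffices to show that a deletable edge still exists after reversing a covered edge $u\to v$.

If $|\mathrm{pa}(u)|>k$, the reversed edge is soft. Otherwise $u$ and $v$ have at most $k+1$ parents each, so $e$ enters neither of them, by Lemma 4(a). Then $u\to v$ is also covered in $D_1-e$, and $e$ remains deletable after the reversal. □

**Proof of Theorem 4.** We claim that, after each conditioning set, the DAGs that agree with the entire history are exactly those with the $\mathcal F$-table of $H$. This holds initially, when both the history and $\mathcal F$ are empty. Lemma 8 preserves it and gives part 1.

By Lemma 9, the algorithm stops after the first level at which these DAGs form one equivalence class. This happens by level $m-2$, when the table contains every query. This proves termination and part 2.

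The final graph $\widehat G$ agrees with the history up to every level. So the table after level $k$ is the $\mathcal F_k$-table of $\widehat G$, and the last level is $\kappa(\widehat G)$. This also proves part 3 when level $k$ is reached. If the algorithm stops earlier, part 3 follows from part 2.

By part 1 no query is repeated, which bounds the number of tests. Every family that occurs is standard, so Prop. 3 and Lemma 5 bound the time per conditioning set. LABEL takes polynomial time because its recursive calls are on disjoint sets that exclude $s$. □

**Proof of Corollary 1.** Correctness follows from Thm. 4(2).

(1) The upper bound on the order is Thm. 4(4). Suppose that an algorithm uses only orders below $\kappa(G)$ on $G$. Some DAG that is not equivalent to $G$ gives the same answers, so the algorithm is not correct.

Let $d$ be the maximum in-degree of $G$. By (A2), $G$ is closed for $\mathcal F_d$. By Lemma 4(a), it has no deletable edge. Lemma 9 gives $\kappa(G)\le d$.

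(2) The runs of DF-FULL form a finite binary tree in which every internal node has two children. By Thm. 4(2), its leaves correspond bijectively to the Markov equivalence classes $E$. If $T(E)$ is the number of tests on $E$, then

$$\sum_E2^{-T(E)}=1.$$

For any other correct algorithm, the answer sequences of distinct classes form a prefix-free set. Its test counts $T'$ therefore satisfy Kraft's inequality $\sum_E2^{-T'(E)}\le1$. Hence $T'\le T$ on every class forces $T'=T$. □
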